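# GFWalk: Near-Optimal $L_1$ Approximation of Generalized Graph Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalable graph neural networks often precompute rows of a propagation matrix $\Pi=\sum_{n=0}^N w_nP^n$. The GFPush algorithm of Feng et al. approximates one row in $O(N/r_{max})$ time with $L_1$ error $N(2|E|+|V|)r_{max}$. However, this bound is vacuous until the budget exceeds the size of the graph. In this work, we present GFWalk, a randomized local algorithm that makes $\widetilde O(N+1/r_{max})$ graph queries. For every $k$, its expected $L_1$ error is
$$O(\mathrm{tail}_k)+\widetilde O\Big(\sum_{n\ge1}w_n\big(\sqrt{k\,r_{max}/n}+k\,r_{max}\sqrt n\big)\Big),$$
where $\mathrm{tail}_k$ is the mass outside the $k$ largest entries of the row after one lazy step. Neither the degrees nor the graph size appear. Taking $k=|V|$, the $N$-step distribution is found to error $\delta$ with $\widetilde O(|V|(\sqrt N/\delta+1/(N\delta^2)))$ queries. Earlier guarantees require order $|E|$ or $|V|N/\delta^2$. We also prove a lower bound for every weight sequence, which matches the terms $n\ge3$ up to logarithmic factors. The running time exceeds the query bound only by the cost of logarithmically many local PageRank computations.

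## 1 Introduction

Random-walk propagation is a basic step in learning on graphs. In GRAND+, Feng et al. [7] approximate individual rows of a mixed-order propagation matrix with Generalized Forward Push (GFPush), and keep the $k$ largest entries of each row. Their main theorem bounds the time and memory of GFPush by $O(N/r_{max})$ and its $L_1$ error by $N(2|E|+|V|)r_{max}$.

This guarantee charges for every edge, although only $k$ numbers are kept. Recent work has nearly settled local PageRank under degree-normalized error [6, 10, 20], but the resulting $L_1$ bounds still charge for the edges at the relevant nodes. Sampling walk endpoints avoids the edges, at a cost of $kN/\delta^2$ for error $\delta$.

To avoid both costs, we present Generalized Forward Walk (GFWalk). It combines three techniques:

- *Weight smoothing.* Arbitrary weights are replaced by signed weights that are spread over many steps. Each sampled walk then supplies many observations.
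- *Confined propagation.* Paths that stay inside a set of large degree-normalized PageRank are handled by linear solvers. Only the other paths are sampled.
- *Last-step correction.* The final step is estimated from differences across edges. These are small for long walks, so the $1/\delta^2$ term of the cost *decreases* with $N$.

Theorem 1 gives the error bound, and Theorem 2 gives the lower bound. For example, take a dense graph, $\Pi=P^N$, $N=|V|^{1/2}$ and $\delta=|V|^{-1/4}$. The earlier guarantees all cost at least order $|V|^2$. GFWalk needs $\widetilde O(|V|^{3/2})$ queries, which is optimal up to logarithms. It can also be tuned to run in $\widetilde O(|V|^{13/8})$ time.

## 2 Local Graph Propagation

### 2.1 Problem

We use the setting of [7]. The graph $G=(V,E)$ is simple and undirected, and $\widetilde G$ adds one self-loop at each node. Let $\widetilde A$, $\widetilde D$ and $d_v$ be the adjacency matrix, degree matrix and degrees of $\widetilde G$, and let $P=\widetilde D^{-1}\widetilde A$. An *arc* is an ordered pair $(u,v)$ with $\widetilde A(u,v)=1$.

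Given a node $s$ and weights $w_0,\dots,w_N\ge0$ with sum 1, the task is to approximate the row
$$\Pi_s=\sum_{n=0}^Nw_nP^n_s .$$
A *query* returns the degree or the $i$-th neighbor of a node.

For a row vector $x$ and a set $A$, write $x(A)=\sum_{v\in A}x(v)$, $A^c=V\setminus A$, $\mathrm{vol}(A)=\sum_{v\in A}d_v$ and $x^\circ(v)=x(v)/d_v$. The matrix $P_S$ is $P$ with all rows and columns outside the set $S$ replaced by zero. Define
$$\mathrm{tail}_k(x)=\min_{|A|\le k}\sum_{v\notin A}|x(v)|,\qquad \overline\Pi_s=\tfrac12(\Pi_s+\Pi_sP).$$
We abbreviate $r=r_{max}\in(0,1/2]$, assume $N\ge1$, and set
$$q=10\big\lceil\log_2((N+1)/r)\big\rceil .$$
The notation $\widetilde O$ hides powers of $q$. Constants in $O$ and $\Omega$ are absolute.

### 2.2 Related Work

**Push Methods.** Forward Push [1] approximates personalized PageRank (PPR) to error $\varepsilon d_v$ at each node. GFPush [7], AGP [15] and ChebyPush [18] extend pushing to general weights. Wei and Yang [17] replaced pushes by linear solves on an active set. The time for PPR has since dropped to $\widetilde O(1/(\sqrt\alpha\,\varepsilon))$ [6, 20], and to $\varepsilon^{-1-o(1)}$ with idealized solves [10]. Turning a degree-normalized bound into an $L_1$ bound on $k$ nodes costs their volume, which can be of order $k^2$.

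**Sampling Methods.** Endpoint sampling [8] attains error $O(\mathrm{tail}_k(\Pi_s)+\delta)$ with $O(kN/\delta^2)$ queries. Counting all visits of a walk was studied by Avrachenkov et al. [2]. Bidirectional methods and FORA [11, 16] combine a local computation with walks. We use both ideas. Error bounds relative to $\mathrm{tail}_k$ come from sparse recovery [9].

**Lower Bounds.** The closest work is by Yang et al. [19]. For fixed weights and fixed $L_1$ error on directed graphs, they show that the query complexity is $\Theta(|V|)$. They leave the joint dependence on size, accuracy and diffusion parameters for future work. We address that question in the undirected setting above.

## 3 The GFWalk Framework

### 3.1 Generalized Forward Push

GFPush advances the walk one step at a time. It stops propagating the mass at $v$ whenever that mass is at most $rd_v$. Each step may lose $r\,\mathrm{vol}(V)$, which gives the error bound of [7].

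**Scalability of GFPush.** To certify error $\delta$, that bound requires time $O(N^2\mathrm{vol}(V)/\delta)$. The losses all have the same sign, so they add up over the edges. GFWalk instead samples the small masses, so that their errors cancel.

### 3.2 Overview of GFWalk

Split the steps $1,\dots,N$ into blocks $[M,2M)$ with $M=1,2,4,\dots$, and let $\omega_M$ be the total weight of a block. Blocks of positive weight are estimated separately. Within a block we rescale the weights to sum to 1, and write
$$\pi=\sum_{M\le n<2M}w_nP_s^n .$$
A block is *short* if $M<400q^6$, and *long* otherwise. Short blocks use endpoint sampling. Long blocks use the three stages below and one call to a known PPR routine.

**Fact 1.** *Let $\mathrm{ppr}_\alpha=\alpha\sum_{i\ge0}(1-\alpha)^iP_s^i$. A sparse vector within $\varepsilon d_v/2$ of $\mathrm{ppr}_\alpha$ at every node $v$ can be computed:*

*(a) in $O(1/(\alpha\varepsilon))$ time with $O(1/\varepsilon)$ queries ([1]; see [6] for the query bound);*

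*(b) with probability $1-\gamma$, in $(\sqrt\alpha\,\varepsilon)^{-1}\mathrm{polylog}(1/(\alpha\varepsilon\gamma))$ time with $O(1/\varepsilon)$ queries [6, Theorem 1.2];*

*(c) in $\varepsilon^{-1-o(1)}$ expected time, in a model where symmetric diagonally dominant M-matrix systems are solved exactly at nearly linear cost [10, Theorem 1.2].*

Appendix A.1 explains how these routines handle the self-loops. We write $\mathcal T(\varepsilon)$ for the time bound of the chosen routine at $\alpha=1/N$. The threshold $\varepsilon\in[r,1/2]$ is a parameter, with default value $r$.

### 3.3 Weight Smoothing

Let $J=\lfloor M/(400q^3)\rfloor\ge q^3$. Lemma 1 constructs small numbers $\kappa_1,\dots,\kappa_J$ such that $\sum_j\kappa_jx^{n+2j}$ is very close to $x^n$ on $[-1,1]$ for all $n\ge M$. We set
$$c_i=\sum_{n+2j-1=i}w_n\kappa_j,\qquad\text{so that}\qquad \Big(\sum_ic_iP_s^i\Big)P=\sum_j\kappa_j\,\pi P^{2j}. \tag{1}$$
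The sequence $c$ is supported on $[M,3M)$. By Lemma 1,
$$\|c\|_1\le13,\qquad \|c\|_\infty=O(q^6/M). \tag{2}$$
Let $c^+$ and $c^-$ be its positive and negative parts.

### 3.4 Confined Propagation

Apply Fact 1 with $\alpha=1/M$. Let $S$ contain the nodes whose estimate exceeds $\frac32\varepsilon d_v$. Then
$$\mathrm{vol}(S)\le1/\varepsilon,\qquad \mathrm{ppr}_{1/M}(v)\le2\varepsilon d_v\quad(v\notin S). \tag{3}$$
The paths that stay in $S$ contribute $\sum_ic_ie_sP_S^i$ to $\sum_ic_iP^i_s$. Lemma 4 computes an approximation $a$ of this vector in nearly linear time.

### 3.5 Sampling with Last-Step Correction

The procedure $\mathrm{Sample}(b)$ handles the remaining paths, for $b\in\{c^+,c^-\}$.

**Walk Sampling.** Draw $K=\lceil1/(rM)\rceil$ independent walks $X_0=s,X_1,\dots,X_{3M}$. For each walk, let $\sigma$ be its first time outside $S$, with $\sigma=\infty$ if there is none. Let $y$ and $z$ be the averages over the walks of
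$$\sum_{i\ge\sigma}b_i\,e_{X_i}\qquad\text{and}\qquad\sum_{i\ge\sigma}b_i\,e_{X_{i+1}},$$
respectively. Put $m=\|y\|_1+\|z\|_1=2\|y\|_1\le26$. If $m=0$, return $0$.

**Arc Sampling.** The vector $yP$ is a better estimate than $z$, but it is too expensive to compute. We therefore estimate $yP-z$.

Draw $R=\lceil1/r\rceil$ independent arcs, choosing $(u,v)$ with probability $(y^\circ(u)+z^\circ(v))/m$. To do so, flip a fair coin. On heads, draw $u$ proportionally to $y$ and a uniform neighbor $v$. On tails, draw $v$ proportionally to $z$ and a uniform neighbor $u$. Return
$$\hat z=z+\frac mR\sum_{\text{sampled }(u,v)}\frac{y^\circ(u)-z^\circ(v)}{y^\circ(u)+z^\circ(v)}\,e_v. \tag{4}$$
Given the walks, the mean of $\hat z$ is $yP$. In every outcome $\|\hat z\|_1\le39$.

> **Algorithm 1: GFWalk**
>
> **Input:** graph $\widetilde G$, node $s$, weights $w_0,\dots,w_N$, thresholds $r\le\varepsilon$.
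>
> 1. Search from $s$ until its component is exhausted or the discovered volume exceeds $1/r$.
> 2. For each block with $\omega_M>0$, compute $\hat\pi_M$ by the first rule that applies.
>    - If the component has volume at most $1/r$, apply Lemma 4 to the component and the block's weights. For $M=1$, read $P_s$ directly.
>    - If the block is short, take the empirical distribution of the endpoints of $\lceil1/r\rceil$ walks, with lengths drawn from the block's weights.
>    - Otherwise compute $c$, $S$ and $a$, and take $aP+\mathrm{Sample}(c^+)-\mathrm{Sample}(c^-)$.
> 3. Return $\widetilde\Pi_s=w_0e_s+\sum_M\omega_M\hat\pi_M$.

**Theoretical Analysis.** The main result follows. Note that $k$ is not an input to the algorithm.

**Theorem 1.** *Let $0<r\le\varepsilon\le1/2$. Algorithm 1 takes $\widetilde O(N+1/r+\mathcal T(\varepsilon))$ expected time, and $\widetilde O(N+1/r)$ memory besides the workspace of the PPR routine. With routine (a) or (b), it makes $\widetilde O(N+1/r)$ queries. For every $1\le k\le|V|$,*
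$$\mathbb E\|\Pi_s-\widetilde\Pi_s\|_1=O\bigg(\mathrm{tail}_k(\overline\Pi_s)+q^4\sum_{n=1}^Nw_n\Big(\sqrt{\frac{kr}n}+k\sqrt{n\varepsilon r}\Big)\bigg). \tag{5}$$
*The expected error is also $O((2|E|+|V|)\,r)$.*

*Proof.* See Appendix A.2. ∎

### 3.6 Algorithm Analysis

**Complexity Analysis.** GRAND+ uses single-order, average and truncated PPR weights. Let $L=N$ for the first two. For PPR, let $L=1/\alpha$ and truncate at $N=\lceil L\ln(2/\delta)\rceil$. In all three cases $\sum_{n\ge1}w_nn^{\pm1/2}=O(L^{\pm1/2})$.

Table 1 lists the cost of expected error $O(\mathrm{tail}_k(\overline\Pi_s)+\delta)$. The row for routine (b) takes $\varepsilon=r\sqrt L$, and the other GFWalk rows take $\varepsilon=r$. The tail is zero for $k=|V|$.

*Table 1: Cost up to logarithmic factors and an additive $N$.*

| Method | Cost |
|---|---|
| GFPush [7] | $N^2\,\mathrm{vol}(V)/\delta$ |
| Endpoint sampling [8] | $kL/\delta^2$ |
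| GFWalk, queries | $k\sqrt L/\delta+k/(L\delta^2)$ |
| GFWalk, time with (b) | $kL^{3/4}/\delta+k/(L\delta^2)$ |
| GFWalk, time with (c), in the model of [10] | $\big(k\sqrt L/\delta+k/(L\delta^2)\big)^{1+o(1)}$ |

**GFWalk vs. GFPush.** With $\varepsilon=r$, the last claim of Theorem 1 removes the factor $N$ from the error bound of [7], in expectation. Inequality (5) also removes the dependence on $|E|$.

Inequality (5) survives the top-$k$ sparsification used in GRAND+. Keeping the $k$ entries of $\widetilde\Pi_s$ of largest magnitude gives error at most
$$\mathrm{tail}_k(\widetilde\Pi_s)+\|\Pi_s-\widetilde\Pi_s\|_1\le2\,\mathrm{tail}_k(\overline\Pi_s)+2\|\Pi_s-\widetilde\Pi_s\|_1 .$$

GFPush remains deterministic and much simpler. Our gains are asymptotic: for the small values of $N$ in the experiments of [7], every block is short.

## 4 Optimality

The next theorem shows that both terms in the sum (5) are necessary. It holds even if the algorithm knows the node set and may test pairs of nodes for adjacency.

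**Theorem 2.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $N\ge3$, let $w$ be any weight sequence, and suppose that*
$$C_0\,k\sqrt N\log N\le Q\le c_0k^2 .$$
*For every randomized algorithm that makes at most $Q$ queries in expectation, there is a graph with $k$ nodes and $O(Q)$ edges, and a node $s$, for which*
$$\mathbb E\|\Pi_s-\widetilde\Pi_s\|_1\ge\frac{c_0}{\log N}\sum_{n=3}^Nw_n\Big(\sqrt{\frac k{Qn}}+\frac{k\sqrt n}Q\Big).$$

*Proof.* See Appendix A.3. ∎

In this range $N=O(Q)$. Hence Theorem 1 with $\varepsilon=r=1/Q$ and $k=|V|$ matches the bound up to logarithmic factors, apart from the terms $n=1,2$. Those terms are absorbed whenever $w_1+w_2=O(w_3)$. This covers single-order weights, average weights, and PPR weights with $\alpha\le1/2$.

## 5 Conclusion

GFWalk approximates a row of any propagation matrix with an $L_1$ error governed by the number of nodes that carry its mass. Its query cost is optimal up to logarithms for the standard weights, in the range of Theorem 2. Its running time is almost optimal in the model of [10]. Without idealized solves, a factor $L^{1/4}$ remains in one term of Table 1, and any faster PPR routine would reduce it. Lowering the powers of $q$ is the main obstacle to a practical version.

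## A Appendix

### A.1 Implementation Note

**Computational model.** Queries, random draws and real arithmetic, including square roots, have unit cost. Sparse vectors are stored in search trees. The sequence $c$ is computed by fast convolution.

**Self-loops.** The routines of Fact 1 are stated for graphs without loops. Run them on two copies of $G$ in which each node is joined to its twin. Both copies of $v$ have degree $d_v$, and the walk projects onto the walk of $\widetilde G$. It suffices to run at accuracy $\varepsilon/4$ and add the two estimates for each node.

**Failures.** Randomized subroutines are given failure probability at most $r$ per block. If routine (b) exceeds its bounds, or if $\mathrm{vol}(S)>1/\varepsilon$, we set $S=\emptyset$. Each $\hat\pi_M$ has $L_1$ norm $O(1)$ in every outcome. Failures therefore add $O(r)$ to the expected error of a block.

### A.2 Proof of Theorem 1

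We use two standard results.

- **Markov's polynomial inequality** [5]. If $p$ has degree at most $q$ and $|p|\le\mu$ on an interval of length $\ell$, then $|p'|\le2q^2\mu/\ell$ on that interval.
- **SDD solvers** [13]. A symmetric diagonally dominant system with $m_0$ nonzeros can be solved to relative energy-norm error $\epsilon_0$, with probability $1-\gamma$, in time $m_0\,\mathrm{polylog}(m_0/(\epsilon_0\gamma))$.

For a set $U$, let $B_U$ be the principal submatrix of $\widetilde D^{-1/2}\widetilde A\widetilde D^{-1/2}$ on $U$. It is symmetric, has spectrum in $[-1,1]$, and satisfies
$$P_U^i(u,v)=\sqrt{d_v/d_u}\;B_U^i(u,v)\qquad(u,v\in U). \tag{6}$$

We also need an elementary form of the analyticity in time of reversible walks (cf. [14]). For $x\in[-1,1]$ and an integer $n\ge1$, there is a polynomial $p$ of degree at most $q$ with
$$p(0)=x^n,\qquad|p(j)-x^{n+2j}|\le2^{-q}\quad\text{for all integers }0\le j\le n/4. \tag{7}$$
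This is trivial for $x=0$. Otherwise, the entire function $\zeta\mapsto x^n(x^2)^\zeta$ is bounded by 1 on $|\zeta|\le n/2$. By Cauchy's estimates, its Taylor polynomial satisfies (7).

**Setup.** Assume $k\le1/r$; the other case is treated at the end. Let $T_0$ index the $k$ largest entries of $\overline\Pi_s$, and let
$$T=\{t\in T_0:\ P(t,T_0)\ge1/2\}.$$
Nodes of $T$ have degree at most $2k$, so $\mathrm{vol}(T)\le2/r^2$. Every $x\ge0$ satisfies
$$x(T^c)\le x(T_0^c)+2(xP)(T_0^c). \tag{8}$$
For a block, put
$$\tau=\pi(T_0^c)+(\pi P)(T_0^c)+r .$$
Except in Lemma 4, the lemmas concern a long block and a fixed set $S$ satisfying (3).

**Lemma 1 (Smoothing kernel).** *In $\widetilde O(J)$ time one can compute $\kappa_1,\dots,\kappa_J$ with $\|\kappa\|_1\le13$ and $\|\kappa\|_\infty=O(q^3/J)$, such that*
$$\Big|x^n-\sum_j\kappa_jx^{n+2j}\Big|\le13\cdot2^{-q}\qquad(n\ge M,\ |x|\le1).$$

*Proof.* On polynomials of degree at most $q$, use the inner product $\langle p,h\rangle=\frac1J\sum_{j=1}^Jp(j)h(j)$. Let $\mu=\max_{[0,J]}|p|$. By Markov's inequality, $|p|\ge\mu/2$ on a subinterval of length $J/(4q^2)$. That subinterval contains at least $J/(8q^2)$ positive integers. Hence $\mu\le6q\|p\|$.

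Let $J_0=\lfloor J/q^3\rfloor\ge1$. Markov's inequality also gives
$$\Big|p(0)-\frac1{J_0}\sum_{j=1}^{J_0}p(j)\Big|\le\frac{2q^2\mu J_0}J\le12\|p\|.$$
So the linear functional inside the absolute value equals $\langle p,h\rangle$ for a polynomial $h$ with $\|h\|\le12$. We find $h$ by solving a Gram system of order $q+1$. Set
$$\kappa_j=\mathbf 1[j\le J_0]/J_0+h(j)/J .$$
Then $\sum_j\kappa_jp(j)=p(0)$ for every $p$ of degree at most $q$. Moreover $\|\kappa\|_1\le1+\|h\|\le13$ and $\|\kappa\|_\infty\le(2q^3+72q)/J$. Applying the identity to the polynomial in (7) finishes the proof. ∎

Smoothing looks up to $2J$ steps ahead. The next lemma shows that the tail grows by only a constant factor during that time.

**Lemma 2 (Stable tails).** *For $0\le i\le2J$, we have $(\pi P^i)(T^c)=O(\tau)$.*

*Proof.* It suffices to show that
$$P^{n+2j}(s,T^c)\le4P^n(s,T^c)+5r\qquad(M\le n\le2M,\ 0\le j\le J). \tag{9}$$
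Indeed, (8) gives $\pi(T^c)\le2\tau$, so (9) covers even $i$. Next, (8) gives $(\pi P)(T^c)\le\tau+2(\pi P^2)(T^c)=O(\tau)$, so (9) covers odd $i$.

*Step 1: restriction to bounded volume.* Let $U$ contain the nodes $v$ with $P^i(v,T)>r$ for some $0\le i\le3M$. Then $T\subseteq U$. Since $\sum_vd_vP^i(v,T)=\mathrm{vol}(T)$, we have $\mathrm{vol}(U)\le2(3M+1)/r^3$. Consequently $2^{-q}\sqrt{\mathrm{vol}(U)}\le0.01$.

Let $\hat P$ be the chain in which $U^c$ is merged into one absorbing state. By the Markov property at the first exit from $U$,
$$\hat P^i(s,T)\le P^i(s,T)\le\hat P^i(s,T)+r\qquad(i\le3M). \tag{10}$$

*Step 2: one segment.* Let $\Delta\ge M/(2q)$ be an integer, $u\in U$ and $A\subseteq U$. By (6), the spectral theorem and Cauchy–Schwarz,
$$\varphi(j):=\hat P^{\Delta+2j}(u,A)=\sum_l\gamma_lx_l^{\Delta+2j},\qquad|x_l|\le1,\quad\sum_l|\gamma_l|\le\sqrt{\mathrm{vol}(U)} .$$
By (7), some polynomial $p$ of degree at most $q$ has $p(0)=\varphi(0)$ and is within $0.01$ of $\varphi$ at all integers in $[0,\Delta/4]$.

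Let $\mu$ be the maximum of $|p|$ on this interval. Every point of the interval is within distance 1 of such an integer, so $\mu\le1.01+8q^2\mu/\Delta$. Hence $\mu\le2$. For $j\le J$, it follows that
$$|\varphi(j)-\varphi(0)|\le16q^2J/\Delta+0.01\le1/8 .$$
Taking complements extends this bound to sets that contain the absorbing state. It holds trivially when $u$ is that state.

*Step 3: many segments.* Cut a $\hat P$-walk of length $n+2j$ into $q$ segments of lengths $\Delta_l\ge\lfloor M/q\rfloor$. Note that $\Delta_l-2j\ge M/(2q)$. Call segment $l$ *good* if its endpoints $u,v$ satisfy
$$\hat P^{\Delta_l}(u,v)\le2\hat P^{\Delta_l-2j}(u,v).$$
Let $A_u$ be the set of $v$ that violate this condition. By Step 2,
$$\tfrac12\hat P^{\Delta_l}(u,A_u)\le\hat P^{\Delta_l}(u,A_u)-\hat P^{\Delta_l-2j}(u,A_u)\le\tfrac18 .$$
Thus each segment is bad with probability at most $1/4$ given the past, and $\mathbb E\,3^{\#\mathrm{bad}}\le(3/2)^q$. So fewer than $q/2$ segments are good with probability at most $(3/4)^{q/2}\le r$.

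For each $l$, shortening segment $l$ by $2j$ steps shows that
$$\Pr[\text{segment $l$ is good and the walk ends outside }T]\le2\big(1-\hat P^n(s,T)\big).$$
Summing over $l$ and dividing by $q/2$ gives
$$1-\hat P^{n+2j}(s,T)\le4\big(1-\hat P^n(s,T)\big)+r .$$
Together with (10), this proves (9). ∎

For $i\ge1$, let $\nu_i=P^i_s-e_sP_S^i$, so that $\nu_i(t)=\Pr[X_i=t,\ \sigma\le i]$. In $\mathrm{Sample}(b)$, the means of $y$ and $z$ are
$$\bar y=\sum_ib_i\nu_i,\qquad\bar z=\bar yP .$$

**Lemma 3 (Sampled mass).** *We have $\bar y(T^c),\bar z(T^c)=O(\tau)$. For every node $t$, we have $\bar y(t),\bar z(t)=O(q^6\varepsilon d_t)$.*

*Proof.* Entrywise, $\bar y\le\sum_j|\kappa_j|\,\pi P^{2j-1}$. The first claim therefore follows from Lemma 2.

Since $(1-1/M)^{3M}\ge1/64$, condition (3) gives $\sum_{i=0}^{3M}P^i(s,v)\le128M\varepsilon d_v$ for $v\notin S$. Reversing a path from $s$ to $t$ multiplies its probability by $d_s/d_t$. Apply the Markov property at the first visit of the reversed path to $S^c$. This gives
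$$\sum_{i=1}^{3M}\nu_i(t)\le\frac{d_t}{d_s}\max_{v\notin S}\sum_{i=0}^{3M}P^i(v,s)=d_t\max_{v\notin S}\sum_{i=0}^{3M}\frac{P^i(s,v)}{d_v}\le128M\varepsilon d_t .$$
Now (2) bounds $\bar y(t)$. The same bound holds for $\bar z$, because the degree vector is stationary for $P$. ∎

The use of SDD solves to evaluate a matrix function follows Orecchia, Sachdeva and Vishnoi [12], who treated the exponential.

**Lemma 4 (Confined propagation).** *Let $2\le M\le N$ and $\mathrm{vol}(S)\le1/r$. Let $c$ be supported on $[M,3M)$ with $\|c\|_1\le13$. In $\widetilde O(M+1/r)$ time one can compute a vector $a$ supported on $S$, with $\|a\|_1\le13$ and $\mathbb E\|a-\sum_ic_ie_sP_S^i\|_1=O(r)$.*

*Proof.* If $s\notin S$, return $0$. Otherwise let $B=B_S$. By (6), it suffices to compute $\sum_ic_iB^ie_s^{\mathsf T}$ to Euclidean error $\mathrm{poly}(q)2^{-q}$ with probability $1-r$. The corresponding $L_1$ error is larger by a factor at most $\sqrt{\mathrm{vol}(S)}$, so it is $O(r)$. If the result has $L_1$ norm above 13, rescale it to norm 13. This at most doubles the error.

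Write $\sum_ic_ix^i=F_0(x^2)+xF_1(x^2)$, and let $F$ be $F_0$ or $F_1$. All exponents of $F$ lie in $[M/4,2M]$. With $\beta=1-1/M$, change variables by
$$\zeta=\frac{\beta(1-u)}{1-\beta^2u},\qquad u=\frac1\beta\cdot\frac{\beta-\zeta}{1-\beta\zeta}.$$
For $|\zeta|\le1$ we have $|u|\le1/\beta$, so $|F(u)|\le13\beta^{-2M}=O(1)$. Hence $F(u)=\sum_jg_j\zeta^j$ with $|g_j|=O(1)$.

For $u\in[0,1]$ we have $\zeta\in[0,\beta]$, and
$$\theta:=1-\zeta=\frac{(1-\beta)(1+\beta u)}{1-\beta^2u}\ge\frac1{M(1-u)+2}.$$
Therefore $|F(u)|\le13e^{-M(1-u)/4}=O(e^{-1/(4\theta)})$.

Let $\chi=(1-\zeta^{q^2})^q\in[0,1]$ and $\widetilde F=\chi\sum_{j<2q^3}g_j\zeta^j$. Then
$$|F-\widetilde F|\le(1-\chi)|F|+O\big(\chi\,\zeta^{2q^3}/\theta\big).$$
The first term is $O(qe^{-q^2\theta-1/(4\theta)})=O(qe^{-q})$. For the second term, if $\theta\le1/(2q^2)$, use $\chi\le(q^2\theta)^q$. Otherwise use $\zeta^{2q^3}\le e^{-q}$. In both cases it is $O(q^22^{-q})$.

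The required coefficients $g_j$ take $\widetilde O(M)$ time, by Horner's rule on truncated power series. Substituting $u=B^2$ turns $\zeta$ into
$$Z=\beta(I-B^2)(I-\beta B)^{-1}(I+\beta B)^{-1}.$$
Applying $\widetilde F$ takes $O(q^3)$ products with $Z$. The matrices $I\pm\beta B$ have spectrum in $[1/M,2]$, and they become SDD after scaling by $\widetilde D^{1/2}$ on both sides. So each product can be computed in $\widetilde O(1/r)$ time, with error at most $2^{-q}$ times the norm of its input. Since $Z$, $I-Z^{q^2}$ and $B$ are contractions, the accumulated error is $\mathrm{poly}(q)2^{-q}$. ∎

The next two lemmas control the variance of the correction (4). For nonnegative vectors, write $H(x,x')=\sum_v(\sqrt{x(v)}-\sqrt{x'(v)})^2$.

**Lemma 5 (Sampling noise).** *Both $\mathbb E H(y,\bar y)$ and $\mathbb E H(z,\bar z)$ are $O(\tau+q^6k\sqrt{M\varepsilon r})$.*

*Proof.* Let $\Gamma=\sum_{i=0}^{3M}P^i$ and $\rho_t=\sum_{u\in T_0}\Gamma(u,t)$. Then $\sum_t\rho_t=k(3M+1)$. Stopping at the first visit to $t$ shows that $\Gamma(u,t)\le\Gamma(t,t)$. For $t\in T$, it follows that
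$$\Gamma(t,t)\le1+\sum_uP(t,u)\Gamma(u,t)\le1+\rho_t/d_t+\tfrac12\Gamma(t,t).$$
Thus $\Gamma(t,t)\le2+2\rho_t/d_t$.

By the Markov property, the contribution of one walk to coordinate $t$ has second moment at most $2\bar y(t)\|b\|_\infty\Gamma(t,t)$. Since $KM\ge1/r$, we get
$$\operatorname{Var}y(t)=O\big(q^6r\,\bar y(t)\,\Gamma(t,t)\big).$$
If $\bar y(t)=0$, then $y(t)=0$. Otherwise
$$\mathbb E\big(\sqrt{y(t)}-\sqrt{\bar y(t)}\big)^2\le\min\{2\bar y(t),\ \operatorname{Var}y(t)/\bar y(t)\}.$$
By Lemma 3, the nodes outside $T$ contribute $O(\tau)$ in total. A node $t\in T$ contributes $O(q^6)$ times
$$\min\{\varepsilon d_t,\ r\Gamma(t,t)\}\le2r+\sqrt{2\varepsilon r\rho_t}.$$
By Cauchy–Schwarz, the sum of the right side over $T$ is $O(k\sqrt{M\varepsilon r})$. The proof for $z$ is the same, with $X_{i+1}$ in place of $X_i$. ∎

For $x\ge0$, define
$$\Psi(x)=\sum_{\text{arcs }(u,v),\ v\in T}\Big(\sqrt{x^\circ(u)}-\sqrt{(xP)^\circ(v)}\Big)^2 .$$
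We bound it by a variant of the entropy-increment argument of [3]. A small power replaces the entropy, which avoids any dependence on the graph size.

**Lemma 6 (Differences across edges).** *We have $\Psi(\bar y)=O(q^7/M)$.*

*Proof.* The function $\Psi$ is convex and homogeneous of degree one, hence subadditive. By the strong Markov property, $\bar y=\mathbb E\sum_{i\ge\sigma}b_iP^{i-\sigma}_{X_\sigma}$. In view of (2), it suffices to show that $\sum_{i=0}^{3M}\Psi(P^i_t)=O(q)$ for every node $t$.

Let $h_i=(P^i_t)^\circ$, $\psi(x)=x^{1+1/q}$ and $\mathcal H_i=\sum_vd_v\psi(h_i(v))\in[0,1]$. The value $h_{i+1}(v)$ is the average of $h_i$ over the neighbors of $v$. Writing $x=h_i(u)$ and $x'=h_{i+1}(v)$, we therefore have
$$\mathcal H_i-\mathcal H_{i+1}=\sum_{\text{arcs }(u,v)}\big[\psi(x)-\psi(x')-\psi'(x')(x-x')\big].$$
Every bracket is nonnegative. Let $\mu=\max(x,x')$. If $\mu\ge2^{-q}$, then, since $\psi''$ is decreasing, the bracket is at least
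$$\frac{\mu^{1/q-1}}{2q}(x-x')^2\ge\frac{\mu^{1/q}}{2q}\big(\sqrt x-\sqrt{x'}\big)^2\ge\frac1{4q}\big(\sqrt x-\sqrt{x'}\big)^2 .$$
By telescoping, such terms contribute at most $4q$ to $\sum_i\Psi(P_t^i)$. The other terms contribute at most $(3M+1)\mathrm{vol}(T)2^{-q}\le1$. ∎

**Lemma 7 (Sampling error).** *The output $\hat z$ of $\mathrm{Sample}(b)$ satisfies*
$$\mathbb E\|\hat z-\bar z\|_1=O\big(\tau+q^4(\sqrt{kr/M}+k\sqrt{M\varepsilon r})\big).$$

*Proof.* We bound three contributions.

**1) The error outside $T$.** Given the walks, (4) shows that $\sum_{v\notin T}|\hat z(v)|$ has mean at most $(yP)(T^c)+2z(T^c)$. So the expected error on $T^c$ is at most $4\bar z(T^c)=O(\tau)$.

**2) The error $yP-\bar z$ on $T$.** Split $y$ into its restrictions to $T$ and to $T^c$. The second part contributes at most $2\bar y(T^c)=O(\tau)$.

After multiplication by $P$, the first part is the average of $K$ independent copies of
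$$x=\sum_{i\ge\sigma}b_i\,\mathbf 1[X_i\in T]\,P_{X_i}.$$
We have $\|x\|_1\le13$, and every entry of $P_u$ is at most $1/d_u$. By Lemma 3,
$$\mathbb E\|x\|_2^2\le13\,\mathbb E\|x\|_\infty\le13\sum_{u\in T}\bar y^\circ(u)=O(q^6k\varepsilon).$$
By Cauchy–Schwarz, the expected $L_1$ error of this part on $T$ is $O(\sqrt{k\cdot q^6k\varepsilon/K})=O(q^3k\sqrt{M\varepsilon r})$.

**3) The error $\hat z-yP$ on $T$.** Given the walks, the variances of $\hat z(v)$ for $v\in T$ sum to at most $(m/R)\Phi\le26r\Phi$. Here, with $0/0=0$,
$$\Phi=\sum_{\text{arcs }(u,v),\ v\in T}\frac{(y^\circ(u)-z^\circ(v))^2}{y^\circ(u)+z^\circ(v)}\le2\sum_{\text{arcs }(u,v),\ v\in T}\Big(\sqrt{y^\circ(u)}-\sqrt{z^\circ(v)}\Big)^2 .$$
Insert $\sqrt{\bar y^\circ(u)}$ and $\sqrt{\bar z^\circ(v)}$ into each difference. Since each node $v$ has $d_v$ incoming and $d_v$ outgoing arcs,
$$\Phi\le6\big(H(y,\bar y)+\Psi(\bar y)+H(z,\bar z)\big).$$
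Lemmas 5 and 6 give $\mathbb E\Phi=O(\tau+q^6k\sqrt{M\varepsilon r}+q^7/M)$. The expected $L_1$ error on $T$ is at most $\sqrt{26kr\,\mathbb E\Phi}$. This is within the claimed bound, because $\sqrt{kr\tau}\le kr+\tau$ and $kr\le k\sqrt{M\varepsilon r}$. ∎

We now combine the lemmas.

*Proof of Theorem 1.*

**Time and Query Complexity.** There are $O(q)$ blocks. The initial search and each short block cost $\widetilde O(1/r)$. A call to Lemma 4 costs $\widetilde O(M+1/r)$.

A long block makes one PPR call with $\alpha\ge1/N$. It computes $c$ in $\widetilde O(M)$ time, and $aP$ in $\widetilde O(\mathrm{vol}(S))$ time once $a$ is known. It samples $O(KM+R)=O(M+1/r)$ walk steps and arcs. With routine (a) or (b), the PPR call makes $O(1/\varepsilon)=O(1/r)$ queries.

**Memory Complexity.** All work outside the PPR routine takes $\widetilde O(N+1/r)$ time, which also bounds its memory.

**Error Bound.** Suppose first that the component of $s$ has volume at most $1/r$. By Lemma 4, the expected error is $O(r\sum_{n\ge1}w_n)$. This implies both claims.

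Otherwise $(2|E|+|V|)r>1$. Every block has error $O(1)$, so the last claim of the theorem holds. The same observation proves (5) when $k>1/r$.

It remains to prove (5) for $k\le1/r$. We show that every block satisfies
$$\mathbb E\|\hat\pi_M-\pi\|_1=O\big(\tau+q^4(\sqrt{kr/M}+k\sqrt{M\varepsilon r})\big). \tag{11}$$

For a short block, the expected error is at most
$$2\pi(T_0^c)+\sum_{v\in T_0}\sqrt{r\pi(v)}\le2\tau+\sqrt{kr}\le2\tau+20q^3\sqrt{kr/M}.$$

For a long block, let $\pi^*=\sum_j\kappa_j\pi P^{2j}$. By Lemma 1 and (6) with $U=V$, the $L_1$ distance between $\pi^*$ and $\pi$ on $T$ is at most $13\cdot2^{-q}\sqrt{\mathrm{vol}(T)}=O(r)$. On $T^c$ it is $O(\tau)$, by Lemma 2. By (1),
$$\pi^*=\Big(\sum_ic_ie_sP_S^i\Big)P+\Big(\sum_ic_i^+\nu_i\Big)P-\Big(\sum_ic_i^-\nu_i\Big)P .$$
Multiplication by $P$ does not increase the $L_1$ norm, so Lemma 4 bounds the error in the first term. Lemma 7 bounds the errors in the other two. Failures add $O(r)$. This proves (11).

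Finally, multiply (11) by $\omega_M$ and sum over the blocks. The set $T_0$ is the same for all blocks, so the terms $\omega_M\tau$ add up to at most $2\,\mathrm{tail}_k(\overline\Pi_s)+r\sum_{n\ge1}w_n$. Within a block, $n$ and $M$ differ by a factor less than 2. This gives (5). ∎

### A.3 Proof of Theorem 2

We first fix a small absolute constant $p_0$, then a large $C_0$, and then a small $c_0$. Let
$$d=\lceil400Q/k\rceil,\qquad g=\lfloor(k-1)/(2d)\rfloor .$$
The hypotheses give $C_0\sqrt N\log N\le d\le k/8$. Hence $g\ge k/(4d)$ and $Q\le gd^2/100$. Put
$$W=\sum_{n\ge3}w_n,\qquad\mathcal E=\sum_{n\ge3}w_n\Big(\frac1{\sqrt{dn}}+\frac{\sqrt n}d\Big).$$
We must show that the expected error is $\Omega(\mathcal E/\log N)$. By the pigeonhole principle, there is a power of two $M\le N$ such that $\omega=\sum_{M\le i<2M}w_{i+2}$ satisfies
$$\omega\Big(\frac1{\sqrt{dM}}+\frac{\sqrt M}d\Big)=\Omega(\mathcal E/\log N). \tag{12}$$
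Let $p=p_0/M$. Then $pd^2\ge p_0C_0^2$, which we may take as large as needed.

**Construction.** The graph has $g$ independent gadgets, each a random 2-lift [4] of the clique on $d$ nodes. A gadget is described by a symmetric $d\times d$ matrix $X$ with entries in $\{0,1\}$. Its diagonal, first row and first column are zero. The other entries above the diagonal, called *bits*, are independent Bernoulli$(p)$ variables.

The nodes of the gadget are $(u,\pm)$ for $1\le u\le d$. For $u\ne v$, join $(u,\pm)$ to $(v,\pm)$ if $X_{uv}=0$, and to $(v,\mp)$ if $X_{uv}=1$. Order each adjacency list by $v$. Join $s$ to the *portal* $(1,+)$ of every gadget, and pad with isolated nodes.

There are at most $gd^2=O(Q)$ edges. The answer to any query is determined by at most one bit, which we regard as revealed.

**Reduction to One Gadget.** Consider an idealized walk that, after entering a gadget, ignores the edge back to $s$. By time $n$ it visits the portal at most $1+n/d$ times in expectation. By coupling, its law at time $n$ is within total variation distance $1/d+n/d^2$ of the true law. For $n\le2$, neither law depends on the bits.

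Within a gadget, track the mass at $(u,+)$ minus the mass at $(u,-)$. One idealized step multiplies this vector by
$$Y=(\mathbf 1\mathbf 1^{\mathsf T}-2X)/d .$$
The first step from the portal produces $\mathbf 1/d$. We account for the initial self-loop steps at $s$ by setting
$$w_i'=\frac g{g+1}\sum_{j\ge0}\frac{w_{i+2+j}}{(g+1)^j},\qquad U(X)=\sum_{i\ge1}w_i'\,Y^i\mathbf 1 .$$
Then $w_i'\ge w_{i+2}/2$ and $\sum_{i\ge1}w_i'\le W$. The part of the weighted difference vector that depends on $X$ is $U(X)/(gd)$.

On $\mathbb R^d$, let $\langle\cdot,\cdot\rangle$, $|\cdot|_1$ and $|\cdot|_2$ refer to the uniform probability measure. Any two graphs of the family, with rows $\Pi_s$ and $\Pi_s'$, satisfy
$$\|\Pi_s-\Pi_s'\|_1\ge\frac1g\sum_{\text{gadgets}}|U(X)-U(X')|_1-4\sum_{n\ge3}w_n\Big(\frac1d+\frac n{d^2}\Big). \tag{13}$$

**Expansion of $U$.** Let $\xi=X\mathbf 1/d$ and $\bar\xi=\langle\xi,\mathbf 1\rangle$. Then
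$$Y\mathbf 1=\lambda\mathbf 1+\eta,\qquad\lambda=1-2\bar\xi,\qquad\eta=-2(\xi-\bar\xi\mathbf 1)\perp\mathbf 1 .$$
Direct computation gives
$$0.9p\le\mathbb E\bar\xi\le p,\qquad\operatorname{Var}\lambda\le8p/d^2,\qquad\mathbb E|\eta|_2^2\le8p/d,\qquad|\eta|_2\le1. \tag{14}$$
Call $X$ *typical* if $p/2\le\bar\xi\le2p$. By Chebyshev's inequality, this fails with probability $O(1/(pd^2))$.

Let $X$ be typical, so that $\lambda\in[1-4p,1-p]$. The compression $Y_\perp$ of $Y$ to $\mathbf 1^\perp$ has norm at most $2\|X\|_F/d=2\bar\xi^{1/2}\le3\sqrt p$. Write $Y^i\mathbf 1=a_i\mathbf 1+b_i$ with $b_i\perp\mathbf 1$. Then $a_0=1$, $b_0=0$, $|a_i|\le1$, and
$$a_{i+1}=\lambda a_i+\langle\eta,b_i\rangle,\qquad b_{i+1}=a_i\eta+Y_\perp b_i .$$
The second recurrence gives $|b_i|_2\le2|\eta|_2$. The first then gives $|a_i-\lambda^i|\le2|\eta|_2^2/p$. Substituting into $b_i=\sum_{j<i}a_{i-1-j}Y_\perp^j\eta$ yields
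$$|b_i-\lambda^{i-1}\eta|_2=O\big(\sqrt p\,\lambda^{i-1}|\eta|_2+|\eta|_2^2/p\big).$$

Define $F(x)=\sum_{i\ge1}w_i'x^i$, $h(x)=\sum_{i\ge1}w_i'x^{i-1}$ and $h_*=h(\mathbb E\lambda)$. On $[1-4p,1-p]$ we have $x^{2M}\ge1/2$ and $jx^{j-1}\le1/(1-x)$. On that interval, therefore,
$$F'\ge M\omega/4,\qquad h\ge\omega/4,\qquad0\le h'\le W/p .$$

Let $U^\perp=U-\langle U,\mathbf 1\rangle\mathbf 1$, and define $e_1$ and $e_2$ by
$$\langle U,\mathbf 1\rangle=F(\lambda)+e_1,\qquad U^\perp=h_*\eta+e_2 .$$
For typical $X$, the estimates above give
$$|e_1|=O\big(W|\eta|_2^2/p\big),\qquad|e_2|_2=O\Big(h_*\sqrt p\,|\eta|_2+\frac Wp\big(|\eta|_2^2+|\lambda-\mathbb E\lambda|\,|\eta|_2\big)\Big).$$
By (14) and Cauchy–Schwarz,
$$\mathbb E\big[|e_1|;\text{typical}\big]=O(W/d),\qquad\mathbb E\big[|e_2|_2;\text{typical}\big]=O\big(h_*\sqrt p\sqrt{p/d}+W/d\big). \tag{15}$$

**Unrevealed Bits.** Run the algorithm on the random graph. Form a second graph by resampling every unrevealed bit. The two graphs have the same law, and with the same coins the algorithm gives the same output on both. Its expected error is therefore at least $\frac12\mathbb E\|\Pi_s-\Pi_s'\|_1$.

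Choose a gadget uniformly at random, and let primes refer to the second graph. With probability at least $1/2$, at most $d^2/50$ bits of this gadget were revealed. In that case at least $d^2/4$ bits are unrevealed. Also, at least $d/2$ rows contain at least $d/2$ unrevealed bits each. Given the algorithm's view, all these bits are independent Bernoulli$(p)$ variables in both graphs.

Let $Z$ be the difference of two independent Binomial$(\ell,p)$ variables, with $\ell p\ge1$. Then $v=\mathbb EZ^2\ge\ell p$ and $\mathbb EZ^4\le v+3v^2\le4v^2$. Hölder's inequality gives $\mathbb E|Z|\ge\sqrt{\ell p}/2$. Applying this to the whole gadget and to its rows yields
$$\mathbb E|\lambda-\lambda'|=\Omega(\sqrt p/d),\qquad\mathbb E|\eta-\eta'|_1=\Omega(\sqrt{p/d})\quad\text{if }pd\ge2. \tag{16}$$
The second bound also uses $|\eta-\eta'|_1\ge2|\xi-\xi'|_1-|\lambda-\lambda'|$, together with (14) and the fact that $d$ is large.

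By (14) and Cauchy–Schwarz, restricting to the event that $X$ and $X'$ are both typical removes only an $O((pd^2)^{-1/2})$ fraction of each bound. So (16) holds on that event as well, with constants independent of $p_0$.

**Error Bound.** Every $f\in\mathbb R^d$ satisfies $|f|_1\ge|\langle f,\mathbf 1\rangle|$ and $|f|_1\ge\frac12|f^\perp|_1$. The first inequality, with (15) and (16), gives
$$\mathbb E|U-U'|_1\ge\Omega(M\omega\sqrt p/d)-O(W/d).$$
If $pd\ge2$, the second gives
$$\mathbb E|U-U'|_1\ge h_*\sqrt{p/d}\,\big(\Omega(1)-O(\sqrt{p_0})\big)-O(W/d).$$
Fix $p_0$ so that the last bracket is a positive constant. The two main terms are then $\Omega(\omega\sqrt M/d)$ and $\Omega(\omega/\sqrt{dM})$. If $pd<2$, then $M>p_0d/2\ge\sqrt d$, so the first of them is the larger.

In either case, (12) and (13) give
$$\mathbb E\|\Pi_s-\Pi_s'\|_1\ge\Omega(\mathcal E/\log N)-O\Big(\sum_{n\ge3}w_n\big(1/d+n/d^2\big)\Big).$$
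Since $1/\sqrt{dn}+\sqrt n/d\ge2d^{-3/4}$, the subtracted term is $O\big((d^{-1/4}+\sqrt N/d)\,\mathcal E\big)$. As $d\ge C_0\sqrt N\log N$, this is at most half of the main term when $C_0$ is large.

The expected error over the random graph is thus $\Omega(\mathcal E/\log N)$, and some graph of the family attains it. Substituting $d=\Theta(Q/k)$ completes the proof. ∎
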